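# Link functions and the limits of efficient inference in generalized linear models with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing in normal, gamma and inverse normal regression with unknown precision, when the design is fixed and the number $p$ of covariates may be almost of the order of the sample size $n$. The linear predictors and the precision lie in known compact intervals. For links that are holomorphic in the canonical parameter and satisfy growth, moment and continuity conditions, we determine the information that can be guaranteed when the only design condition is that the largest leverage tends to zero. It is the variance left in the score after projecting out the square-integrable likelihood ratios at complex parameter values with the same linear predictor. We construct asymptotically chi-squared tests of a fixed number of restrictions that attain this information, and we give designs on which it cannot be exceeded. In gamma and inverse normal regression with the log link the tests are fully efficient, and the precision can be tested efficiently whenever $p/n\to0$. For the link $\mu^\lambda$, full efficiency can be guaranteed exactly when $|\lambda|\le6$ in the gamma model (with precision above $-4\lambda$), $|\lambda|<12$ in the inverse normal model, and $\lambda=1$ in the normal model. In normal regression with the log link, even the root-$n$ rate can fail.

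## 1 Introduction

The chi-squared approximation to the classical test statistics in generalized linear models (GLMs) deteriorates as covariates are added. Corrections were obtained by Cordeiro (1983, 1987) for the likelihood ratio statistic, by Cordeiro et al. (1993) for the score statistic, and by Vargas et al. (2013) for the gradient statistic. The last authors point out that the corrections matter when $p$ is not small relative to $n$, and they simulate gamma and inverse normal regressions with the log link and $p/n$ up to $0.3$. They also observe that the corrections to tests on the precision involve the design only through $p$. Their expansions, however, keep $p$ fixed.

In the linear model the effect of a growing $p$ is well understood. All least squares contrasts are asymptotically normal if the largest diagonal element $h$ of the hat matrix tends to zero (Huber, 1973). With normal errors, the variance is estimated efficiently if $p/n\to0$. We ask whether these two conditions are enough for efficient inference in other GLMs.

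The available results for nonlinear models ask for more. The theory of maximum likelihood and M-estimation requires $p/n$ or $h$ to decrease as a power of $n$ (Portnoy, 1988; Mammen, 1989; He and Shao, 2000). Lin et al. (2024) show that plug-in estimators can fail at $p\asymp n^{1/2}$, and that the jackknife works up to about $n^{2/3}$. For fixed-effects models, Bonhomme et al. (2024) extend the projected scores of Waterman and Lindsay (1996) and allow the number of groups to grow as any fixed power of the group size. Beyhum et al. (2026) give an infinite-order bias correction for average effects in panels. Sur et al. (2019) treat binary regression with $p$ proportional to $n$, but with Gaussian covariates.

This paper answers the question for the three standard families with a precision parameter, assuming that the parameters stay in known compact intervals. The answer depends on the behavior of the link at complex values of the canonical parameter. Under conditions (C1)–(C3) below, we identify an information matrix that is attainable on every sequence of designs with $h\to0$ (Theorem 1) and cannot be improved in general (Theorem 3). When it equals the Fisher information, the precision can be tested efficiently under $p/n\to0$ alone (Theorem 2). When the link has no suitable holomorphic extension, the parametric rate can fail (Theorem 4). We know of no earlier result giving efficiency for all contrasts in gamma or inverse normal regression under Huber's condition.

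Several ingredients have earlier sources. Constructing statistics with mean zero from Laplace transforms goes back to Wijsman (1958) and Linnik (1968). Stefanski (1989) related unbiased estimation to holomorphic extension in measurement error models. Lower bounds obtained by mixing over incidental parameters are standard; see van der Vaart (1991), Chamberlain (2010) and Bonhomme (2012). We also use sample splitting and Le Cam's discretized one-step estimator (van der Vaart, 1998).

Section 2 describes the model and defines the effective information. Section 3 constructs the tests, and Section 4 deals with the precision. Upper bounds on power are proved in Section 5. Power links are worked out in Section 6, and Section 7 concludes.

## 2 The model and the effective information

Let $Y_1,\dots,Y_n$ be independent, with densities
$$
\pi(y;\theta_l,\phi)=k(y,\phi)\,e^{-\phi\theta_ly}/\mathcal Z(\theta_l,\phi),
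$$
where $k$ is given in Table 1. The sign of the canonical parameter is reversed for convenience. The normalizing constant $\mathcal Z(\cdot,\phi)$ is holomorphic and has no zeros in the complex domain $\mathbb D$. We write $\kappa(y)=\partial\log k(y,\phi)/\partial\phi$.

**Table 1.** The three models.

| Model | $k(y,\phi)$ | $\kappa(y)$ | $\theta$ | $\mathbb D$ |
|---|---|---|---|---|
| Normal | $e^{-\phi y^2/2}$ | $-y^2/2$ | $-\mu$ | $\mathbb C$ |
| Gamma | $y^{\phi-1}$ | $\log y$ | $1/\mu$ | $\operatorname{Re}z>0$ |
| Inverse normal | $y^{-3/2}e^{-\phi/(2y)}$ | $-1/(2y)$ | $1/(2\mu^2)$ | $\operatorname{Re}z>0$ |

We regard the link as a function of $\theta$:
$$
g(\theta_l)=\eta_l=x_l^\top\beta .
$$
The $n\times p$ design matrix $X$ is fixed and has full column rank. Its hat matrix is $H=X(X^\top X)^{-1}X^\top$, and $h=\max_lH_{ll}\ge p/n$. Put $\gamma=(\beta^\top,\phi)^\top$ and $\vartheta_l=(\eta_l,\phi)^\top=Z_l\gamma$, which defines the $2\times(p+1)$ matrices $Z_l$.

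Throughout, every $\vartheta_l$ belongs to a known compact rectangle $\mathcal R=[\eta_-,\eta_+]\times[\phi_-,\phi_+]$ with nonempty interior. The level of a test refers to all null parameters that satisfy this restriction. We fix a slightly larger compact rectangle $\mathcal R'$, containing $\mathcal R$ in its interior, over which the model is defined and $g$ is continuously differentiable with $g'\ne0$. Constants $C,c>0$ never depend on $n$, $p$, $X$ or $\gamma$.

Let $U(y;\vartheta)$ be the score of one observation for $\vartheta=(\eta,\phi)$. Its covariance matrix $I(\vartheta)$ is diagonal, and the entry $I_{22}$ depends only on $\phi$. Our first condition concerns the link.

**(C1)** The function $g$ extends holomorphically to $\mathbb D$. In the normal model it is a polynomial. In the other two models, for each $\eta\in[\eta_-,\eta_+]$ and $\epsilon>0$ there is a $C$ such that $|g(z)-\eta|\ge|z|^{-C}$ whenever $\operatorname{Re}z\ge\epsilon$ and $|z|\ge C$.

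Fix $\vartheta\in\mathcal R$, with canonical parameter $\theta$, and consider the functions
$$
y^je^{-\phi(z-\theta)y},\qquad z\in\mathbb D\text{ a zero of }g-\eta\text{ of multiplicity greater than }j\ge0. \tag{1}
$$
Let $\mathcal A_\vartheta$ be the span of the real and imaginary parts of those functions (1) that lie in $L^2(P_\vartheta)$. A zero $z\ne\theta$ that contributes to $\mathcal A_\vartheta$ is called an *alias* of $\theta$. In the gamma and inverse normal models an alias has $\operatorname{Re}z\ge\theta/2$. Hence $\mathcal A_\vartheta$ is finite-dimensional in all three models. It contains the constants.

The *effective score* $U_*(\cdot;\vartheta)$ is the componentwise projection of $U(\cdot;\vartheta)$ on $\mathcal A_\vartheta^\perp$. The *effective information* of one observation and of the sample are
$$
I_*(\vartheta)=\mathrm E_\vartheta(U_*U_*^\top),\qquad K_*=\sum_{l=1}^nZ_l^\top I_*(\vartheta_l)Z_l .
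$$
If there are no aliases, $K_*$ is the Fisher information. In any case $I_*$ is positive definite. Indeed, a nonzero combination of the scores has the form $c_0+c_1y+c_2\kappa(y)$ with $(c_1,c_2)\neq0$. This is not a combination of the functions (1), because $z=\theta$ is a simple zero.

We need two further conditions.

**(C2)** For $j=1,2$ there is a function $T_j(y,t)$, twice continuously differentiable in $t$, with $\mathrm E_{\eta,\phi}T_j(Y,\phi)=\eta^j$ on $\mathcal R'$. The second moments under $P_{\eta,\phi}$ of $T_j(Y,t)$ and of its first two $t$-derivatives are bounded for $(\eta,\phi),(\eta,t)\in\mathcal R'$.

**(C3)** The matrix $I_*$ is continuous on $\mathcal R$.

The conditions are verified for power and log links in Section 6.

## 3 Improved inference with many covariates

**Theorem 1.** *Assume (C1)–(C3). For every sequence of designs with $h\to0$ there are estimators $\widehat\gamma$ and $\widehat K$ with the following property. For every sequence of parameters and of nonzero vectors $\ell\in\mathbb R^{p+1}$, with $\sigma_*^2=\ell^\top K_*^{-1}\ell$,*
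$$
\frac{\ell^\top(\widehat\gamma-\gamma)}{\sigma_*}
=\frac{\ell^\top K_*^{-1}}{\sigma_*}\sum_{l=1}^nZ_l^\top U_*(Y_l;\vartheta_l)+o_P(1)\ \xrightarrow{d}\ N(0,1),
\qquad
\frac{\ell^\top\widehat K^{-1}\ell}{\sigma_*^2}\xrightarrow{P}1. \tag{2}
$$

To test $\mathcal H_0:L\gamma=d$, where $L$ has a fixed number $q$ of independent rows, use
$$
S^*=(L\widehat\gamma-d)^\top(L\widehat K^{-1}L^\top)^{-1}(L\widehat\gamma-d).
$$
By (2) and the Cramér–Wold device, $S^*$ is asymptotically $\chi^2_q$, uniformly under $\mathcal H_0$. Under local alternatives it is asymptotically noncentral $\chi_q^2$, with noncentrality $\lim(L\gamma-d)^\top(LK_*^{-1}L^\top)^{-1}(L\gamma-d)$. No rate is imposed on $h$, so $p/n$ may tend to zero arbitrarily slowly.

The usual score is nonlinear in $\eta_l$. Inserting an estimate of $\eta_l$ therefore creates a bias, which accumulates over the observations. We replace the score by functions that have mean zero at every parameter value and are *linear* in $\eta$. The first lemma shows that such functions can approximate $U_*$.

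**Lemma 1.** *Assume (C1) and (C3), and let $\delta>0$. There are $r>0$ and finitely many $\mathbb R^2$-valued functions*
$$
s(y;\eta,\phi)=a(y,\phi)-\eta\,b(y,\phi)
$$
*with the following properties.*

*(i) $\mathrm E_\vartheta s(Y;\vartheta)=0$ on $\mathcal R'$. The fourth moments of $a(Y,t)$, $b(Y,t)$ and their first two $t$-derivatives are bounded, uniformly as in (C2).*

*(ii) For each $\bar\vartheta\in\mathcal R$, one of the functions satisfies*
$$
\|s(\cdot;\vartheta)-U_*(\cdot;\vartheta)\|_{L^2(P_\vartheta)}\le\delta,\qquad\|D(\vartheta)-I_*(\bar\vartheta)\|\le\delta
$$
*for all $\vartheta\in\mathcal R$ with $|\vartheta-\bar\vartheta|\le r$. Here $D(\vartheta)=-\mathrm E_\vartheta\,\partial s/\partial\vartheta^\top$.*

*Proof.* Fix $\vartheta_0=(\eta_0,\phi_0)\in\mathcal R$, and consider first the gamma and inverse normal models. Choose $\epsilon>0$ so small that $5\epsilon t<\phi\theta$ for all values of $t$, $\phi$ and $\theta$ allowed by $\mathcal R'$. By (C1), $g-\eta_0$ has finitely many zeros with $\operatorname{Re}z\ge\epsilon$. Let $\mathcal F$ consist of the real $f\in C_c^\infty(0,\infty)$ that integrate to zero under $P_{\vartheta_0}$ against all the corresponding functions (1).

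We claim that the closure of $\mathcal F$ contains $\mathcal A_{\vartheta_0}^\perp$. An element of $L^2(P_{\vartheta_0})$ orthogonal to $\mathcal F$ defines a functional on $C_c^\infty$ that vanishes on the common kernel of finitely many functionals. It is therefore a combination of the functions (1). If it is not zero, it equals $y^je^{\rho y}\{w(y)+o(1)\}$ as $y\to\infty$, where $y^je^{\rho y}$ is the fastest growth present and $w$ is a nonzero trigonometric polynomial. The integral of $|w|^2$ over every interval of some fixed length is bounded below. Hence the fastest-growing terms are square-integrable, and so are all the others. The element belongs to $\mathcal A_{\vartheta_0}$, which proves the claim.

For $f\in\mathcal F$, put $u(x)=f(x/\phi_0)k(x/\phi_0,\phi_0)/\phi_0$ and $\widehat u(z)=\int u(x)e^{-zx}dx$. By the definition of $\mathcal F$, the quotient
$$
\widehat v(z)=\widehat u(z)/\{g(z)-\eta_0\}
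$$
is holomorphic for $\operatorname{Re}z\ge\epsilon$. If $u$ vanishes below $x_0>0$, then (C1) gives $|\widehat v(z)|\le C_N(1+|z|)^{-N}e^{-x_0\operatorname{Re}z}$ there, for every $N$. By Laplace inversion, $\widehat v$ is the transform of a real smooth function $v$ that vanishes below $x_0$ and is $O(e^{\epsilon x})$, together with its derivatives. Define
$$
b(y,t)=\frac{t\,v(ty)}{k(y,t)},\qquad a(y,t)=\frac{t\,u(ty)}{k(y,t)}+\eta_0b(y,t).
$$
Then $s(\cdot;\vartheta_0)=f$, the moment bounds follow from the choice of $\epsilon$, and
$$
\int s(y;\eta,\phi)k(y,\phi)e^{-\phi zy}dy=\{g(z)-\eta\}\,\widehat v(z),\qquad\operatorname{Re}z>\epsilon. \tag{3}
$$
In the normal model we use $C_c^\infty(\mathbb R)$ and all zeros of $g-\eta_0$. All the functions (1) are then square-integrable, $v\in C_c^\infty(\mathbb R)$ by the Paley–Wiener theorem, and (3) holds on $\mathbb C$.

Equation (3) shows that $s(\cdot;\vartheta)$ has mean zero on $\mathcal R'$ and is orthogonal to $\mathcal A_\vartheta$ for every $\vartheta\in\mathcal R$. Apply the construction to close approximations of the two components of $U_*(\cdot;\vartheta_0)$. Differentiating the zero-mean identity gives $D=\mathrm E(sU^\top)=\mathrm E(sU_*^\top)$. Thus $D(\vartheta_0)$ is close to $I_*(\vartheta_0)$, and
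$$
\|s-U_*\|^2=\operatorname{tr}\{\mathrm E(ss^\top)-2D+I_*\}
$$
is continuous in $\vartheta$. The bounds in (ii) therefore hold for $\vartheta$ and $\bar\vartheta$ in a neighborhood of $\vartheta_0$. Take a finite subcover of $\mathcal R$ and apply the Lebesgue number lemma. ∎

Next we set aside small subsamples that represent the design. We use a theorem of Kyng et al. (2020), which refines that of Marcus et al. (2015): for positive semidefinite matrices $A_l$ of rank at most one, there are signs $\varepsilon_l$ with $\|\sum\varepsilon_lA_l\|\le4\|\sum A_l^2\|^{1/2}$. Write $G_J=\sum_{l\in J}x_lx_l^\top$, and let $G_J^+$ be its Moore–Penrose inverse.

**Lemma 2.** *Let $\delta=2^{-j}\le1/8$ and $0<h_0\le\delta^2/64$. Every index set $J$ has a subset $S$ that contains all $l\in J$ with $x_l^\top G_J^+x_l>h_0$ and satisfies*
$$
|S|\le\delta|J|+p/h_0,\qquad G_S\succeq(\delta/2)G_J .
$$
*If there is no such $l$, then also $|S|\le\delta|J|$ and $G_S\preceq2\delta G_J$.*

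*Proof.* Work in the range of $G_J$, in coordinates for which $G_J$ is the identity. Any set of rows with $|x_l|^2\le h_0$ has $\|\sum(x_lx_l^\top)^2\|\le h_0$. It can thus be divided into two parts whose Gram matrices are within $2\sqrt{h_0}$ of half its own. Start with all such rows, and keep the part with fewer elements $j$ times in succession. The resulting Gram matrix is within $4\sqrt{h_0}\le\delta/2$ of $\delta$ times the initial one. Now add the rows with $|x_l|^2>h_0$, of which there are at most $p/h_0$. ∎

*Proof of Theorem 1.*

*Step 1: the estimator.* Fix $\delta$ and take $h_0=2h$. Apply Lemma 2 to the whole sample to obtain $J_1$, and to the remaining rows to obtain $J_0$. Call the rest $J_2$. No leverage exceeds $h_0$ in either application, so
$$
\sum_{l\notin J_2}Z_l^\top Z_l\preceq4\delta\sum_{l=1}^nZ_l^\top Z_l . \tag{4}
$$
For a trial value $t$ of the precision, put
$$
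\widetilde\beta_j=G_{J_j}^+\sum_{l\in J_j}x_lT_1(Y_l,t),\qquad j=0,1.
$$
For $l\in J_2$, let $\bar\vartheta_l$ be the point of $\mathcal R$ nearest to $(x_l^\top\widetilde\beta_0,t)^\top$. Let $s_l=a_l-\eta b_l$ be the function that Lemma 1 assigns to $\bar\vartheta_l$. With $\widetilde\gamma=(\widetilde\beta_1^\top,t)^\top$ and $\widetilde\vartheta_l=Z_l\widetilde\gamma$, define
$$
\widehat K=\sum_{l\in J_2}Z_l^\top I_*(\bar\vartheta_l)Z_l,\qquad
\widehat\gamma=\widetilde\gamma+\widehat K^{-1}\sum_{l\in J_2}Z_l^\top s_l(Y_l;\widetilde\vartheta_l).
$$
Finally we set $t=\widetilde\phi$, the estimator of Lemma 4 below, whose proof does not use the present theorem. It takes values in $n^{-1/2}\mathbb Z$ and satisfies $\widetilde\phi-\phi=O_P(n^{-1/2})$. At most $2A+1$ grid points lie within $An^{-1/2}$ of $\phi$. It therefore suffices to treat a nonrandom $t$ with $|t-\phi|\le An^{-1/2}$, for fixed $A$.

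Below, unmarked sums run over $J_2$. Constants may depend on $A$, but depend on $\delta$ only when this is indicated.

*Step 2: the preliminary fits.* Let $e_{jl}=x_l^\top\widetilde\beta_j-\eta_l$. For nonrandom numbers $v_l$,
$$
\sum v_le_{jl}=\sum_{i\in J_j}\alpha_i\{T_1(Y_i,t)-\eta_i\},\qquad
\sum_{i\in J_j}\alpha_i^2=\Big(\sum v_lx_l\Big)^\top G_{J_j}^+\Big(\sum v_lx_l\Big).
$$
By (C2), the terms in braces have bounded variances and means $O(n^{-1/2})$. Lemma 2 gives $G_{J_2}\preceq(2/\delta)G_{J_j}$, and $x_l^\top G_{J_j}^+x_l\le2h_0/\delta$ for $l\in J_2$. Hence
$$
\mathrm E\Big(\sum v_le_{jl}\Big)^2\le\frac C\delta\sum v_l^2,\qquad
\max_{l\in J_2}\mathrm E\,e_{jl}^2\le\frac{Ch_0}\delta\to0. \tag{5}
$$

*Step 3: the weights.* Put $K_2=\sum Z_l^\top I_*(\vartheta_l)Z_l$ and
$$
w_l=Z_lK_*^{-1}\ell/\sigma_*,\qquad w_l^\circ=Z_lK_2^{-1}\ell/\sigma_*,\qquad\widehat w_l=Z_l\widehat K^{-1}\ell/\sigma_* .
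$$
All three information matrices lie between constant multiples of $\sum_1^nZ_l^\top Z_l$, so each set of weights has a bounded sum of squares. By (4),
$$
\sum|w_l^\circ-w_l|^2+\sum_{l\notin J_2}|w_l|^2\le C\delta. \tag{6}
$$
The identity $\widehat K^{-1}-K_2^{-1}=\widehat K^{-1}(K_2-\widehat K)K_2^{-1}$, together with (5) and (C3), gives
$$
\sum|\widehat w_l-w_l^\circ|^2\le C\sum\|I_*(\bar\vartheta_l)-I_*(\vartheta_l)\|^2|w_l^\circ|^2=o_P(1). \tag{7}
$$
The $w_l^\circ$ are nonrandom. Thus (5) and (7) show that the indices with $|\bar\vartheta_l-\vartheta_l|>r$ contribute $o_P(1)$ to $\sum|\widehat w_l|^2$. Write $D_l$ for the matrix $D(\vartheta_l)$ of $s_l$. Lemma 1 yields
$$
\sum|\widehat w_l|^2\Big\{\|s_l(\cdot;\vartheta_l)-U_*(\cdot;\vartheta_l)\|^2+\|I_*(\bar\vartheta_l)-D_l\|^2\Big\}\le C\delta^2+o_P(1). \tag{8}
$$

*Step 4: the expansion.* By the definition of $\widehat\gamma$,
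$$
\frac{\ell^\top(\widehat\gamma-\gamma)}{\sigma_*}
=\sum\widehat w_l^\top s_l(Y_l;\vartheta_l)
+\sum\widehat w_l^\top\{I_*(\bar\vartheta_l)-D_l\}(\widetilde\vartheta_l-\vartheta_l)
+\sum\widehat w_l^\top R_l, \tag{9}
$$
where $R_l=s_l(Y_l;\widetilde\vartheta_l)-s_l(Y_l;\vartheta_l)+D_l(\widetilde\vartheta_l-\vartheta_l)$. Because $s_l$ is linear in $\eta$,
$$
R_l=\{s_l(Y_l;\eta_l,t)-s_l(Y_l;\eta_l,\phi)-(t-\phi)\mathrm E_{\vartheta_l}\partial_\phi s_l\}
-\{b_l(Y_l,t)-\mathrm E_{\vartheta_l}b_l(Y,\phi)\}e_{1l}.
$$
Given the observations in $J_0\cup J_1$, the $R_l$ are independent. Their means are at most $C_\delta(n^{-1}+n^{-1/2}|e_{1l}|)$ in norm, and their second moments are at most $C_\delta(n^{-1}+e_{1l}^2)$. The conditional second moment of the last sum in (9) is therefore at most
$$
C_\delta\Big(n^{-1}+n^{-1}\sum e_{1l}^2+\sum|\widehat w_l|^2e_{1l}^2\Big).
$$
This tends to zero in mean by (5), since the $\widehat w_l$ are independent of the $e_{1l}$.

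Now condition on $J_0$ only. By (5) and (8), the middle sum in (9) has conditional second moment at most $C\delta+o_P(1)$. By (6)–(8), the same bound holds for the difference between the first sum and $\sum w_l^\top U_*(Y_l;\vartheta_l)$. The terms $w_l^\top U_*$ with $l\notin J_2$ have total variance at most $C\delta$. Also, by (6) and (7),
$$
\ell^\top\widehat K^{-1}\ell/\sigma_*^2=\sum\widehat w_l^\top I_*(\bar\vartheta_l)\widehat w_l=1+O(\sqrt\delta)+o_P(1).
$$
The errors in (2) thus vanish in probability when $n\to\infty$ and then $\delta\to0$. The sequences $\gamma$ and $\ell$ were arbitrary, so this convergence is uniform in both. We may therefore let $\delta$ tend to zero slowly, at a rate that depends only on the designs.

Finally, $\sum_1^nw_l^\top U_*(Y_l;\vartheta_l)$ has variance one, and $\max_l|w_l|^2\le Ch\to0$. Lemma 1 shows that $|U_*|^2$ is uniformly integrable over $\mathcal R$. Lindeberg's theorem completes the proof. ∎

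## 4 Tests on the parameter $\phi$

For the hypothesis $\mathcal H_0:\phi=\phi_0$ we can do without any condition on the leverages.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) Suppose that there are no aliases on $\mathcal R$. For every sequence of designs with $p/n\to0$ there is an estimator $\widehat\phi$ such that $\{nI_{22}(\phi)\}^{1/2}(\widehat\phi-\phi)\to N(0,1)$ in distribution, along every sequence of parameters. In particular, $nI_{22}(\phi_0)(\widehat\phi-\phi_0)^2$ is asymptotically $\chi_1^2$ under $\mathcal H_0$, and the test has the local power of the score test with known $\beta$.*

*(b) Let $\rho,\alpha\in(0,1)$. There are $C,r>0$ such that every design with $p\le\rho n$ admits a test of $\mathcal H_0$ with size at most $\alpha$ and power at least $1-C/\{n(\phi-\phi_0)^2\}$ whenever $0<|\phi-\phi_0|\le r$.*

Let $M=I_n-H$, and define
$$
Q(t)=\sum_{l\ne i}M_{li}T_1(Y_l,t)T_1(Y_i,t)+\sum_lM_{ll}T_2(Y_l,t).
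$$
In the normal linear model, $Q(t)$ is the residual sum of squares minus $(n-p)/t$. Related corrections to the diagonal of a quadratic form are used in heteroskedastic linear models; see Kline et al. (2020).

**Lemma 3.** *Assume (C1), (C2) and $p\le\rho n$ with $\rho<1$. There are $c,C,r>0$ such that, for $|t-\phi|\le r$,*
$$
cn|t-\phi|\le|\mathrm E\,Q(t)|\le Cn|t-\phi|,\qquad\operatorname{var}Q(t)\le Cn .
$$

*Proof.* Put $m_l=\mathrm E\,T_1(Y_l,t)=\eta_l+O(|t-\phi|)$. Since $MX=0$, we have $|Mm|^2\le Cn(t-\phi)^2$. Moreover,
$$
\mathrm E\,Q(t)=|Mm|^2+\sum_lM_{ll}\{\mathrm E\,T_2(Y_l,t)-m_l^2\}.
$$
The term in braces is $(t-\phi)\nu(\vartheta_l)+O\{(t-\phi)^2\}$, where $\nu=\mathrm E\,\partial_t\zeta$ at $t=\phi$ and $\zeta=T_2-2\eta T_1+\eta^2$. Since $\sum M_{ll}=n-p$, the bounds on the mean follow once we show that $\nu\ge c$ on $\mathcal R$.

Take $t=\phi$. Under the canonical parameter $\theta'$, the mean of $\zeta$ is $\{g(\theta')-\eta\}^2$. This holds near $\theta$ by (C2). For positive responses it holds for all $\theta'\ge\theta$, by analytic continuation. The double zero at $\theta$ gives $\mathrm E\zeta=\mathrm E(Y\zeta)=0$. Differentiating $\mathrm E\zeta=0$ in $\phi$ then gives $\nu=-\mathrm E\{\zeta\kappa(Y)\}$.

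In the normal model this equals $g'(\theta)^2/\phi^2$. In the other two models, put
$$
W(x)=\mathrm E(\zeta e^{-xY})=\{g(\theta+x/\phi)-\eta\}^2\,\frac{\mathcal Z(\theta+x/\phi,\phi)}{\mathcal Z(\theta,\phi)}\ge0 .
$$
We use the identities $y^{-1}=\int_0^\infty e^{-xy}dx$ and $-\log y=\int_0^\infty(e^{-xy}-e^{-x})x^{-1}dx$. They give $\nu=\frac12\int_0^\infty W(x)dx$ in the inverse normal model and $\nu=\int_0^\infty W(x)x^{-1}dx$ in the gamma model. Both integrals are bounded below, because $W(x)\ge cx^2$ for small $x$.

For the variance, put $\varepsilon_l=T_1(Y_l,t)-m_l$. Then $Q-\mathrm E Q$ equals
$$
\sum_{l\ne i}M_{li}\varepsilon_l\varepsilon_i+\sum_l\big[2\{(Mm)_l-M_{ll}m_l\}\varepsilon_l+M_{ll}\{T_2(Y_l,t)-\mathrm E\,T_2(Y_l,t)\}\big],
$$
whose variance is at most $C(\operatorname{tr}M+|Mm|^2)\le Cn$. ∎

**Lemma 4.** *Assume (C1), (C2) and $p/n\to0$. There is an estimator $\widetilde\phi$ with values in $n^{-1/2}\mathbb Z$ such that $\widetilde\phi-\phi=O_P(n^{-1/2})$, uniformly in the parameter.*

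*Proof.* Suppose that $\mu$ increases with $\eta$; otherwise change the sign of the criterion that follows. Let $B'(\eta)=\mu(\eta)$, and minimize $\sum_l\{B(x_l^\top\beta)-Y_lx_l^\top\beta\}$ subject to $x_l^\top\beta\in[\eta_-,\eta_+]$ for all $l$. By strong convexity, the vector $e$ of errors in the linear predictors satisfies $c|e|^2\le|H(Y-\mu)|\,|e|$. Hence $\mathrm E|e|^2\le Cp$.

The average squared Pearson residual of this fit differs from that at the true means by at most $Cn^{-1}\sum_l(1+Y_l^2)|e_l|=o_P(1)$. Its reciprocal, truncated to $[\phi_-,\phi_+]$, is therefore a consistent estimator $\check\phi$.

Let $\widetilde\phi$ minimize $|Q(t)|$ over the grid points within $r/2$ of $\check\phi$, with $r$ as in Lemma 3. With probability tending to one, these points all lie within $r$ of $\phi$ and include the grid point nearest to $\phi$. At that point $Q=O_P(\sqrt n)$. At a point at distance $dn^{-1/2}$ from $\phi$, Chebyshev's inequality gives $P(|Q|\le A\sqrt n)\le C/(cd-A)^2$ if $cd>A$. These bounds are summable over the grid, which proves the lemma. ∎

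*Proof of Theorem 2.* For (b), reject when $Q(\phi_0)^2>Cn/\alpha$, and apply Lemma 3 and Chebyshev's inequality.

For (a), note that $I_*=I$, so (C3) holds. Repeat Step 1 of the proof of Theorem 1 with $h_0=(p/n)^{1/2}$, up to the definition of $s_l$ and $\widetilde\vartheta_l$. Now (4) may fail, but (5) remains true and $|J_2|\ge\{1-2\delta-o(1)\}n$. Let $\bar t$ be $t$ truncated to $[\phi_-,\phi_+]$, let $s_{l2}$ be the second component of $s_l$, and put
$$
\widehat\phi=t+\frac1{|J_2|I_{22}(\bar t)}\sum_{l\in J_2}s_{l2}(Y_l;\widetilde\vartheta_l).
$$
Since $I$ is diagonal, (9) holds for $\{nI_{22}(\phi)\}^{1/2}(\widehat\phi-\phi)$ with the nonrandom weights
$$
\widehat w_l=w_l^\circ=\Big(0,\ \frac{\{nI_{22}(\phi)\}^{1/2}}{|J_2|I_{22}(\bar t)}\Big)^\top .
$$
Take $w_l=(0,\{nI_{22}(\phi)\}^{-1/2})^\top$. Then (6) holds for large $n$, and (8) follows from (5). Step 4 applies as before, now with $\max_l|w_l|^2\le C/n$. ∎

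## 5 Bounds on power

Write $\Pi_\alpha(A)=\Phi\{A-\Phi^{-1}(1-\alpha)\}$, where $\Phi$ is the standard normal distribution function. By Theorem 1, a one-sided test on $\psi=\ell^\top\gamma$ has limiting power $\Pi_\alpha(A)$ at distance $A\sigma_*$ from the null value. In general no more can be achieved. Throughout this section $\vartheta^\circ=(\eta^\circ,\phi^\circ)$ is an interior point of $\mathcal R$, with canonical parameter $\theta^\circ$.

**Theorem 3.** *Assume (C1) and (C3), and let $A,\epsilon,h_0>0$ and $\alpha\in(0,1)$. There are designs with $h\le h_0$ and arbitrarily large $n$ for which the following holds, both for $(\psi,\psi_0)=(\beta_1,0)$ and for $(\psi,\psi_0)=(\phi,\phi^\circ)$. Every level-$\alpha$ test of $\psi=\psi_0$ has power at most $\Pi_\alpha(A)+\epsilon$ at some parameter $\gamma$ with $\psi\ge\psi_0+A\sigma_*(\gamma)$.*

Without a holomorphic extension, the rate itself is lost. Let $\mathbb D^\circ$ be $\mathbb C$ in the normal model and $\{\operatorname{Re}z>\theta^\circ/2\}$ in the other two.

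**Theorem 4.** *(a) Suppose that $g$ does not agree near $\theta^\circ$ with any function holomorphic in $\mathbb D^\circ$. Consider the one-way layout with groups of any fixed size $m$, so that $h=1/m$, and let $\psi=n^{-1}\sum_l\eta_l$. For every $A$,*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_\gamma P_\gamma\big(|\widehat\psi-\psi|>An^{-1/2}\big)\ge1/2 .
$$

*(b) Consider the normal model with positive means and link $\log\mu$ or $\mu^\lambda$, $\lambda\notin\mathbb Z$. Let $A,\epsilon,h_0>0$ and $\alpha\in(0,1)$. There are designs with $h\le h_0$ and arbitrarily large $n$ on which every level-$\alpha$ test of $\phi=\phi^\circ$ has power at most $\alpha+\epsilon$ at some parameter with $\phi=\phi^\circ+An^{-1/2}$.*

In (a), the usual standard error of $\psi$ is $O(n^{-1/2})$. A diagonal choice turns the designs of both theorems into sequences with $h\to0$.

Our designs consist of $N$ blocks of $m$ observations. Each block has its own nuisance vector in a subspace $\mathcal L\subset\mathbb R^m$ that contains the constants. Let $P$ be the law of a block in which every observation has parameter $\vartheta^\circ$. Let $\mathcal N\subset L^2(P)$ be the closed span of the likelihood ratios with precision $\phi^\circ$ and predictors in a small fixed neighborhood of $\eta^\circ\mathbf 1$ in $\mathcal L$.

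**Lemma 5.** *For $(v,\tau)\in\mathbb R^m\times\mathbb R$, let $\Delta$ be the distance from $S=\sum_{l=1}^m(v_l,\tau)U(Y_l;\vartheta^\circ)$ to $\mathcal N$. Let $B,\epsilon>0$ and $u=BN^{-1/2}$. Consider the hypothesis that $\phi=\phi^\circ$ and all block predictors lie in $\mathcal L$. For large $N$, every level-$\alpha$ test of this hypothesis has power at most $\Pi_\alpha(B\Delta)+\epsilon$ at some parameter of the following form: $\phi=\phi^\circ+u\tau$, all block predictors lie in $\mathcal L+uv$, and all but at most $N^{3/4}$ of them equal $\eta^\circ\mathbf 1+uv$.*

*Proof.* Choose finitely many likelihood ratios $\Lambda_j$, at predictors $\eta^{(j)}\in\mathcal L$, and numbers $c_j$ such that $\Delta'=\|S-\sum c_j(\Lambda_j-1)\|$ is close to $\Delta$. We use two priors, each independent across blocks.

Under the null prior, a block has predictor $\eta^{(j)}$ with probability $uc_j^+$, and $\eta^\circ\mathbf 1$ otherwise. Under the alternative prior, it has predictor $\eta^{(j)}+uv$ with probability $uc_j^-$, and $\eta^\circ\mathbf 1+uv$ otherwise, and the precision is $\phi^\circ+u\tau$. The two block densities relative to $P$ are
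$$
1+u\sum c_j^+(\Lambda_j-1),\qquad1+u\Big\{S+\sum c_j^-(\Lambda_j-1)\Big\}+o(u),
$$
with remainder in $L^2(P)$. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), the problem of testing between their $N$-fold products converges to that of testing $N(0,1)$ against $N(B\Delta',1)$. The Neyman–Pearson lemma bounds the average power by $\Pi_\alpha(B\Delta')+o(1)$. The number of exceptional blocks is $O_P(N^{1/2})$, and the result follows. ∎

*Proof of Theorem 3.* We use a hyper-Graeco-Latin square. Take an integer $s$ and a prime $q>s$, and index a block by the $m=q^2$ points of the plane over the field with $q$ elements. Let $\mathcal L$ be spanned by the indicators of the lines in $s$ parallel classes.

The covariate $\xi$ of $\beta_1$ is the same in every block. It is the difference of the indicators of two lines in a further parallel class, and is orthogonal to $\mathcal L$. By translation symmetry, $h\le(s+1)/q$. We shall choose $s$ first, and then $q$ so large that $h\le h_0$.

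For a point $l$, let $v^{(l)}\in\mathcal L$ be the average of the indicators of the $s$ lines through $l$. Its $l$th entry is $1$, and its other entries are $0$ or $1/s$. We claim that, for large $s$, the space $\mathcal N$ contains $f(Y_l)$ for every $l$ and every $f\in\mathcal A_{\vartheta^\circ}$.

Let $V\in L^2(P)$ be orthogonal to $\mathcal N$, and put
$$
F(z_1,\dots,z_m)=\mathrm E_P\Big\{V\prod_ie^{-\phi^\circ(z_i-\theta^\circ)Y_i}\Big\}.
$$
This function is holomorphic in $(\mathbb D^\circ)^m$. In the inverse normal model it is continuous up to the boundary, since $k$ is integrable. Let $\Omega$ be the intersection of $\mathbb D^\circ$ with an open disc containing $\theta^\circ$ and its aliases. The function $g$ is bounded on $\overline\Omega$. For large $s$ we can therefore define, for all $z\in\overline\Omega$,
$$
z_l=z,\qquad z_i=g^{-1}\big[\eta^\circ+v_i^{(l)}\{g(z)-\eta^\circ\}\big]\quad(i\ne l),
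$$
where $g^{-1}$ is the local inverse with values near $\theta^\circ$.

For real $z$ near $\theta^\circ$, the vector with entries $g(z_i)$ belongs to $\mathcal L$, so $F=0$. By the identity theorem, $F$ vanishes along the whole curve. At an alias $z'\in\mathbb D^\circ$ of multiplicity $j$, we have $z_i=\theta^\circ+O\{(z-z')^j\}$ for $i\ne l$. Hence $F(\theta^\circ,\dots,z,\dots,\theta^\circ)$ vanishes to order $j$ at $z'$. This says that $V$ is orthogonal to the corresponding functions (1) of $Y_l$.

An alias on the boundary of $\mathbb D^\circ$ can occur only in the inverse normal model. There only the function (1) with $j=0$ is square-integrable, and continuity gives the same conclusion. Since $\mathcal N$ contains the constants, the claim follows.

By the claim, the distance in Lemma 5 satisfies
$$
\Delta^2\le\sum_{l=1}^m(v_l,\tau)I_*(\vartheta^\circ)(v_l,\tau)^\top. \tag{10}
$$
Let $\iota>0$ be the minimum of the right side over all directions with $v\in\mathcal L+\mathbb R\xi$ whose $\psi$-component is one. Apply Lemma 5 to a minimizing direction, with $B=A'\iota^{-1/2}$ and $A'$ slightly larger than $A$. At the resulting parameter, $\psi-\psi_0=A'(N\iota)^{-1/2}$ and the power is at most $\Pi_\alpha(A)+\epsilon$.

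Finally, $\sigma_*^{-2}$ is the minimum of the quadratic form $K_*$ over vectors with $\psi$-component one. Discarding the exceptional blocks and using (C3), we obtain $\sigma_*^{-2}\ge\{1-o(1)\}N\iota$. Thus $\psi-\psi_0\ge A\sigma_*$ for large $N$. ∎

*Proof of Theorem 4.* (a) Take one group as the block, and let $\Lambda_\theta$ be its likelihood ratio for $\theta$ near $\theta^\circ$. Suppose that $|\sum c_jg(\theta_j)|\le C\|\sum c_j\Lambda_{\theta_j}\|$ for all finite sums. By the Riesz representation theorem, $g(\theta)=\mathrm E_P(V\Lambda_\theta)$ for some $V\in L^2(P)$. The right side is holomorphic in $\mathbb D^\circ$, contrary to the assumption.

There are therefore finite sums with $\|\sum c_j\Lambda_{\theta_j}\|\le\epsilon$, and hence $|\sum c_j|\le\epsilon$, for which $\sum c_j\{g(\theta_j)-\eta^\circ\}$ is as large as we please. Use the two priors of Lemma 5 with $v=0$, $\tau=0$ and $u=N^{-1/2}$. The limiting total variation distance between the two laws of the sample is at most $\epsilon$. Under the two priors,
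$$
\psi=\eta^\circ+N^{-1/2}\sum c_j^\pm\{g(\theta_j)-\eta^\circ\}+o_P(N^{-1/2}).
$$
If these centers differ by more than $3An^{-1/2}$, the two error probabilities of any estimator add up to at least $1-\epsilon-o(1)$. This proves (a).

(b) By Lemma 5, it is enough to find blocks of small leverage for which the score for $\phi$ belongs to $\mathcal N$. Let $V\perp\mathcal N$, and let $F(\mu)$ be the expectation of $V$ under mean vector $\mu$ and precision $\phi^\circ$. This is an entire function. By the heat equation, $V$ is orthogonal to the score for $\phi$ exactly when the Laplacian of $F$ vanishes at $\mu^\circ\mathbf 1$, where $\mu^\circ$ is the mean at $\theta^\circ$.

For the log link, let $\mathcal L$ be spanned by $\mathbf 1$ and a vector $d$ whose entries are linearly independent over $\mathbb Q$. If half the entries are close to $1$ and half are close to $-1$, then $h\le3/m$. The function $z\mapsto F(\mu^\circ e^{d_1z},\dots,\mu^\circ e^{d_mz})$ vanishes for small real $z$, and hence for all complex $z$. By Kronecker's theorem, imaginary values of $z$ give a dense subset of the torus $|\mu_1|=\dots=|\mu_m|=\mu^\circ$. Cauchy's formula now gives $F\equiv0$.

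For $\mu^\lambda$, use the additive $q\times q$ two-way layout, which has $h\le2/q$. The function $F$ vanishes at
$$
\mu_{ij}=\mu^\circ e^{a_i}(1+b_je^{-\lambda a_i})^{1/\lambda}
$$
for small real $a_i$ and $b_j$. By continuation, it does so for all complex $a_i$ with $|\operatorname{Re}a_i|<1$ and all small $b_j$. Take each $a_i$ in $\{0,2\pi\mathrm i\}$, put $\omega=e^{-2\pi\mathrm i\lambda}\ne1$, and introduce local coordinates by $\mu_{ij}=\mu^\circ(1+x_{ij})^{1/\lambda}$. Then $F=0$ at $x_{ij}=\varepsilon_ib_j$ for every $\varepsilon\in\{1,\omega\}^q$. Differentiating in $b_j$ at zero gives
$$
\sum_i\varepsilon_i\,\partial_{ij}F=0,\qquad\sum_{i,i'}\varepsilon_i\varepsilon_{i'}\,\partial_{ij}\partial_{i'j}F=0 .
$$
Varying one $\varepsilon_i$ in the first equation shows that the gradient vanishes. A mixed difference in $\varepsilon_i$ and $\varepsilon_{i'}$ shows that the terms with $i\ne i'$ in the second equation vanish. Taking all $\varepsilon_i=1$ leaves $\sum_i\partial_{ij}^2F=0$. Sum over $j$. Since the gradient is zero, the Laplacian in the coordinates $\mu_{ij}$ vanishes too. ∎

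## 6 Some special models

Consider the link $\eta=\mu^\lambda$, with $\lambda=0$ standing for the log link, and let the means lie in a compact subset of $(0,\infty)$.

**Corollary 1.** *In the gamma model, assume $\phi_-+4\lambda>0$. The inference that can be guaranteed for all linear functions of $\gamma$, on all sequences of designs with $h\to0$, is as given in Table 2. In the fully efficient cases, $p/n\to0$ suffices for efficient inference on $\phi$.*

**Table 2.** Power links under Huber's condition.

| Model | Full efficiency | Parametric rate, with unavoidable loss | No parametric rate |
|---|---|---|---|
| Gamma | $\lvert\lambda\rvert\le6$ | $\lvert\lambda\rvert>6$ | never |
| Inverse normal | $\lvert\lambda\rvert<12$ | $\lvert\lambda\rvert\ge12$ | never |
| Normal | $\lambda=1$ | $\lambda=2,3,\dots$ | all other $\lambda$ |

*Proof.* In the normal model the link is entire only for positive integers $\lambda$, so the last entry follows from Theorem 4(a). In all other cases (C1) is immediate.

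We next verify (C2). In the normal model, $T_1$ and $T_2$ are Hermite polynomials. In the gamma model with $\lambda\neq0$, take
$$
T_j(y,t)=\Gamma(t)(ty)^{j\lambda}/\Gamma(t+j\lambda).
$$
The required moments are finite because $\phi_-+4\lambda>0$. For $\lambda=0$, take $T_1=\log(ty)-(\log\Gamma)'(t)$ and $T_2=T_1^2-(\log\Gamma)''(t)$.

In the inverse normal model, $\mathcal Z(z,t)=(2\pi/t)^{1/2}e^{-t\sqrt{2z}}$, and Laplace inversion gives the unbiased estimators
$$
T_j(y,t)=\frac t{2\pi\mathrm i\,k(y,t)}\int_{\operatorname{Re}z=x}g(z)^j\mathcal Z(z,t)e^{tzy}dz,\qquad x>0 .
$$
For $y\ge1$, a small fixed $x$ gives the bound $Cy^Ce^{txy}$. For $y\le1$, take $x=1/(2y^2)$. The exponential factors then combine to have modulus $\exp\{-t(\operatorname{Re}\sqrt{2z}-1/y)\}$, and $\operatorname{Re}\sqrt{2z}\ge\max(1/y,|z|^{1/2})$. This gives the bound $Cy^{-C}$. Derivatives in $t$ add only polynomial factors, so (C2) holds.

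It remains to find the aliases. The log link has none, and for $\lambda\neq0$ the zeros of $g-\eta$ are simple.

- In the gamma model the zeros are $\theta e^{2\pi\mathrm ij/\lambda}$, for integers $j$ with $|2\pi j/\lambda|<\pi/2$. Square integrability means $\operatorname{Re}z>\theta/2$, that is, $|\lambda|>6|j|$.
- In the inverse normal model they are $\theta e^{4\pi\mathrm ij/\lambda}$, with $|4\pi j/\lambda|<\pi/2$. Square integrability means $\operatorname{Re}z\ge\theta/2$, that is, $|\lambda|\ge12|j|$.
- In the normal model every $\theta e^{2\pi\mathrm ij/\lambda}$ with $0<j<\lambda$ is an alias.

In each case the aliases are fixed multiples of $\theta$. The corresponding functions (1) are linearly independent, and their inner products with each other and with $U$ are continuous in $\vartheta$. Thus (C3) holds, and Theorems 1 and 2 give all the positive statements.

Suppose finally that $z$ is an alias, with complex mean $w\mu$, where $|w|=1$ and $w\ne1$. The covariance of its likelihood ratio with the score for $\eta$ is a nonzero multiple of $w-1$. The covariance with the score for $\phi$ is minus half the unit deviance between $w\mu$ and $\mu$, by continuation from real $z$. This is a nonzero multiple of $(w-1)^2$ in the normal and inverse normal models. In the gamma model it is a nonzero multiple of $w-1-\log w$, whose real part is negative.

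Both diagonal entries of $I_*$ are therefore smaller than those of $I$. In the design of Theorem 3, the minimum $\iota$ in (10) is at most $|\xi|^2I_{*11}$ for $\beta_1$ and at most $mI_{*22}$ for $\phi$. With $I$ in place of $I_*$, the minima are $|\xi|^2I_{11}$ and $mI_{22}$. The alternatives in that proof thus lie at least $(1+c)A$ usual standard errors from the null value, while the power is at most $\Pi_\alpha(A)+\epsilon$. Full efficiency is impossible for either parameter. ∎

Two examples make the formulas concrete. In the gamma model with the log link, an estimating function that is linear in $\eta$ and equals the score for $\eta$ at $\eta_0=\log\mu_0$ is
$$
\phi\Big\{\frac y{\mu_0}-1-(\eta-\eta_0)\int_0^1\frac{\Gamma(\phi)}{\Gamma(\phi+x)}\Big(\frac{\phi y}{\mu_0}\Big)^xdx\Big\}.
$$
Its mean is zero for every $\eta$, because the integral has mean $(e^{\eta-\eta_0}-1)/(\eta-\eta_0)$.

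In the normal model with $\eta=\mu^2$, the only alias corresponds to the mean $-\mu$, and
$$
\frac{I_{*11}}{I_{11}}=1-\frac{4\phi\mu^2}{e^{4\phi\mu^2}-1}.
$$
This ratio is about $0.93$ when $\phi\mu^2=1$ and about $0.42$ when $\phi\mu^2=1/4$. The loss occurs even though all the means are known to be positive.

## 7 Discussion

For gamma and inverse normal regression with the log link, the two models simulated by Vargas et al. (2013), the design conditions of the linear model suffice as long as the parameters stay in known compact intervals. Efficient tests on the coefficients exist when $h\to0$, and efficient tests on the precision exist when $p/n\to0$. Smoothness of the link on the real line does not explain this, since both statements fail in normal regression with the same link. Bartlett-type factors involve a few derivatives of the link at the true means, whereas the information available under Huber's condition depends on its continuation to complex parameter values.

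Our results have limitations. Theorems 1 and 2(a) are first-order statements with no rate of convergence, and we make no claim about the accuracy of these tests in small samples. Lemma 2 rests on an existence theorem, so we have not given a fast algorithm for splitting a general design. The construction does not cover the gamma model with $\phi_-+4\lambda\le0$, which includes the reciprocal link with precision at most $4$. For the normal model with a negative integer power link, Theorem 4 rules out the parametric rate for some linear functions of the coefficients, but we have not settled the corresponding question for the precision.
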